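# LIPSCHITZ HOMEOMORPHISMS OF PERIOD SIX WITHOUT APPROXIMATE FIXED POINTS ON THE UNIT BALL OF EVERY INFINITE-DIMENSIONAL BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n\ge2$ be an integer which is not a prime power, for instance $n=6$. We prove that the closed unit ball of every infinite-dimensional real Banach space admits an $L$-Lipschitz homeomorphism $T$ with $T^n=I$ and $\|x-Tx\|\ge\delta$ for all $x$. The constants $L$ and $\delta>0$ depend only on $n$, and $T$ extends to the whole space with the same properties. Thus the fixed point threshold for Lipschitz $n$-periodic mappings is finite in every infinite-dimensional space, with a bound independent of the space. On the ball, $T$ is bi-Lipschitz conjugate to a restriction of a linear finite-rank perturbation of the identity. Prime power periods, including involutions, are not covered, and we show that no example of this form exists for them.

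2010 *Mathematics Subject Classification.* Primary 47H10; Secondary 47H09, 46B80, 57S17.

*Key words and phrases.* Periodic mapping, uniformly Lipschitzian mapping, uniformly equi-continuous mapping, approximate fixed point, Lipschitz homeomorphism.

## 1. Introduction and Preliminaries

Throughout, $E$ is a real Banach space with closed unit ball $B_E$ and unit sphere $S_E$, and $K\subset E$ is nonempty, closed and convex. We write $F(T)$ for the fixed point set of $T\colon K\to K$. The mapping $T$ is *uniformly $L$-Lipschitzian* if all its iterates are $L$-Lipschitz. It is *uniformly equi-continuous* [19] if its iterates have a common modulus of continuity, and *$n$-periodic* if $T^n=I$. It has *no approximate fixed points* if $\inf_{x\in K}\|x-Tx\|>0$.

**Remark 1.1.** A Lipschitz periodic mapping is a bi-Lipschitz homeomorphism of $K$ with finite orbits. It is uniformly Lipschitzian, and hence uniformly equi-continuous.

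Saluja [20] studied a multi-step iteration for finite families of uniformly equi-continuous, asymptotically quasi-nonexpansive mappings. There the existence of a common fixed point is assumed. It is natural to ask how much control of the iterates forces a fixed point to exist.

On bounded closed convex subsets of uniformly convex spaces, Goebel and Kirk obtained fixed points for asymptotically nonexpansive mappings [6] and for uniformly $L$-Lipschitzian mappings with $L$ close to $1$ [7]. In Hilbert space the exact threshold for $L$ is $\pi/2$ [16]. For large $L$ there are counterexamples in every infinite-dimensional space. Benyamini and Sternfeld [4] constructed a Lipschitz retraction $R\colon B_E\to S_E$, and $-R$ is uniformly Lipschitzian without approximate fixed points. Related examples appear in [1, 3, 14]. The mapping $-R$, however, collapses the ball onto the sphere.

Periodicity is a much stronger restriction. Put
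$$\gamma_n(E)=\inf\{L:\ \text{some } K\subset E \text{ has an } L\text{-Lipschitz } n\text{-periodic self-mapping with } F(T)=\emptyset\},$$
where $\inf\emptyset=\infty$. Goebel and Złotkiewicz [9] proved that $\gamma_2(E)\ge2$, and many lower bounds for $\gamma_n$ have followed. For these, and for the question whether $\gamma_n$ is finite, see [8, Chapter 17], [10] and [18]. Klee [11] constructed periodic homeomorphisms of Hilbert space without fixed points, but with no Lipschitz estimate. We know of no published upper bound for any $\gamma_n(E)$.

In this paper we bound $\gamma_n(E)$ for all infinite-dimensional $E$ at once, whenever $n\ge2$ is not a prime power. The examples act on the unit ball and have no approximate fixed points. No decomposition or symmetry of $E$ is needed.

The plan is as follows. We construct a linear mapping $g$ of finite order and a $g$-invariant set which stays away from $F(g)$. This set is built from neighbourhoods of an infinite simplicial complex. We show that it is a Lipschitz copy of the ball by finding a flow which carries a convex body into it in bounded time. The flow alternates two relaxation steps, and a mapping without approximate fixed points serves as a clock for the alternation.

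Three earlier ideas are used. The use of two coprime periods is due to Conner and Floyd [5]; we replace their mapping telescope by a bounded Eilenberg swindle. Lemma 2.2 follows the skeleton-by-skeleton method of Lipschitz extension, as in [13]. The clock is suggested by the fact that multiplication by a circle kills Whitehead torsion [12].

We need two known results.

**Lemma 1.1** (Lin and Sternfeld [14]). *A convex subset of a normed space which is not totally bounded has a Lipschitz self-mapping without approximate fixed points.*

**Lemma 1.2** (Mazur; see [15, §1.a]). *If $\dim E=\infty$, there are $e_i\in E$ and $e_i^*\in E^*$, $i\in\mathbb N$, with $\|e_i\|=1$, $\|e_i^*\|\le4$ and $e_i^*(e_j)=\delta_{ij}$.*

For a countable set $A$, let $|\cdot|$ be the norm of $\ell_\infty(A)$, and let
$$Q(A)=\{u\in\ell_\infty(A):u\ge0,\ \|u\|_1\le1\}.$$
This is a closed convex subset of $c_0(A)$, and it always carries the metric given by $|\cdot|$. We write $t^\pm=\max(\pm t,0)$. For $u\in\ell_\infty(A)$ and $\eta\ge0$ put
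$$\lambda(u)=\min\Big\{t\ge0:\sum_a(u_a-t)^+\le1\Big\},\qquad \theta_\eta(u)_a=(u_a-\lambda(u)-\eta)^+.$$

**Lemma 1.3.** *The function $\lambda$ is $1$-Lipschitz and vanishes on $Q(A)$. The mapping $\theta_\eta\colon\ell_\infty(A)\to Q(A)$ is $2$-Lipschitz, and $|\theta_\eta(u)-u|\le\eta$ on $Q(A)$. If $\eta>0$, then $\theta_\eta(u)$ has fewer than $1/\eta$ nonzero coordinates.*

*Proof.* The minimum exists by monotone convergence. Since $u_a\le u'_a+|u-u'|$ for all $a$, we have $\lambda(u)\le\lambda(u')+|u-u'|$. If $\theta_\eta(u)_a>0$, then $a$ contributes more than $\eta$ to the sum $\sum_a(u_a-\lambda(u))^+\le1$. The remaining assertions follow from the definitions. $\square$

We also use two standard facts. If $Z$ is a closed convex subset of a Banach space and $G\colon Z\to Z$ is Lipschitz, then $u'=G(u)-u$ has a solution in $Z$ for all $t\ge0$ from every initial point of $Z$. If $D$ is closed and convex and $aB_E\subset D\subset bB_E$ with $a>0$, then radial rescaling is a bi-Lipschitz mapping of $D$ onto $B_E$. It takes $\partial D$ onto $S_E$, and its constants depend only on $a$ and $b$.

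## 2. Main Results

Fix distinct primes $p$ and $q$. The objects in Lemmas 2.1–2.5 are chosen once and depend only on $p$ and $q$. A simplicial complex with vertex set $V$ is realized in $\ell_1(V)$, with vertices at the unit vectors.

**Lemma 2.1.** *There are a $5$-dimensional simplicial complex $Y$ with countable vertex set $V$ and a simplicial automorphism $\sigma$ with $\sigma^{pq}=I$ such that:*

(i) *$\sigma$ has no fixed point, while each of $\sigma^p$ and $\sigma^q$ fixes a vertex;*

(ii) *there is a $\sigma$-invariant function $\operatorname{rank}\colon V\to\{0,\dots,5\}$ which is injective on the vertices of each simplex;*

(iii) *for every $m$ there is $m'$ such that each subcomplex with at most $m$ vertices is null-homotopic in a larger subcomplex with at most $m'$ vertices.*

*Proof.* Let $\mathcal I$ be a set with a distinguished element $0$ and a bijection $s\colon\mathcal I\to\mathcal I\setminus\{0\}$. We shall use $\mathbb N_0=\{0,1,\dots\}$ and its disjoint unions with finitely many copies of $\mathbb Z$, always with $s(i)=i+1$.

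Define a $2$-dimensional CW complex $Y_p(\mathcal I)$ as follows, with $k$ ranging over $\mathbb Z/p$. It has vertices $o_k$, edges $c_k$ from $o_k$ to $o_{k+1}$, and loops $a_{i,k}$ at $o_k$ for $i\ne0$. For each $i\in\mathcal I$ and each $k$, a $2$-cell $b_{i,k}$ is attached along the path
$$\big(a_{i,k}\,c_k\,a_{i,k+1}\,c_{k+1}\cdots a_{i,k+p-1}\,c_{k+p-1}\big)\big(a_{s(i),k}\,c_k\,a_{s(i),k+1}^{-1}\,c_k^{-1}\big),$$
where letters $a_{0,l}$ are omitted.

The first homology of the $1$-skeleton is free on $c=\sum_kc_k$ and the $a_{i,k}$. With $A_i=\sum_ka_{i,k}$ and $A_0=0$,
$$\partial b_{i,k}=c+A_i+a_{s(i),k}-a_{s(i),k+1}.\tag{2.1}$$
Suppose that $\sum\beta_{i,k}b_{i,k}$ is a cycle, and put $B_i=\sum_k\beta_{i,k}$. The coefficient of $a_{s(i),k}$ in its boundary gives
$$B_{s(i)}+\beta_{i,k}-\beta_{i,k-1}=0.$$
Summing over $k$ shows that $B_j=0$ for $j\ne0$. Hence $\beta_{i,k}$ is independent of $k$. The coefficient of $c$ now gives $B_0=0$, so every $\beta_{i,k}$ vanishes. Thus $H_2=0$.

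Next, (2.1) gives $\sum_k\partial b_{i,k}=p(c+A_i)$. In $H_1\otimes\mathbb Z[1/p]$ we therefore obtain successively $c=0$, $A_i=0$, $a_{j,k}=a_{j,k+1}$ and $a_{j,k}=0$. So $Y_p(\mathcal I)$ is connected and its reduced homology is $p$-primary torsion.

Divide each edge into three. Triangulate each $2$-cell by a ring of triangles along its attaching path and a cone over the inner boundary of the ring. Use one pattern for all cells with $i=0$ and one for all other cells. The shift $k\mapsto k+1$ is then a simplicial automorphism of order $p$. It moves every open cell of the CW structure to a different one, so it has no fixed point.

Let $Y(\mathcal I)$ be the barycentric subdivision of the join $Y_p(\mathcal I)*Y_q(\mathcal I)$. It is simply connected, since both factors are connected. Its reduced homology consists of tensor and torsion products of the reduced homology groups of the factors [17]. These products vanish because $p\ne q$. Hence $Y(\mathcal I)$ is contractible.

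Put $Y=Y(\mathbb N_0)$, and let $\sigma$ be the join of the two shifts. A fixed point of $\sigma$ would give a fixed point in one factor, while $\sigma^p$ and $\sigma^q$ each fix one factor pointwise. This proves (i). For (ii), let the rank of a barycentre be the dimension of its simplex.

It remains to prove (iii). Let $J\subset\mathcal I$ be finite with $0\in J$. In both factors keep the $o_k$, the $c_k$, the loops with $i\in J$, and the $2$-cells with $i,s(i)\in J$. This defines a subcomplex $Y[J]$ with at most a constant times $\#J$ vertices. Its isomorphism type depends only on $J$, the element $0$, and the restriction of $s$ to a partial mapping of $J$. Every subcomplex of $Y$ with $m$ vertices lies in some $Y[J]$ with $\#J\le4m+1$.

Let $J^r$ be the set of elements within $r$ forward or backward steps of $J$. It suffices to find, for each $m$, an $r$ such that $Y[J]$ is null-homotopic in $Y[J^r]$ whenever $0\in J\subset\mathbb N_0$ and $\#J\le m$.

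Suppose instead that for each $r$ this fails for a set $J_r=\{0=j_r^1,j_r^2,\dots,j_r^m\}$, repetitions being allowed. Pass to a subsequence on which each difference $j_r^a-j_r^b$ is constant or tends to $\pm\infty$. Group together the superscripts whose differences are constant. Let $\mathcal I$ consist of $\mathbb N_0$ for the group containing $1$ and a copy of $\mathbb Z$ for each other group. Let $J\subset\mathcal I$ contain $0$ and realize the constant differences.

Since $Y(\mathcal I)=\bigcup_lY[J^l]$ is contractible, compactness shows that $Y[J]$ is null-homotopic in some $Y[J^l]$. For large $r\ge l$ in the subsequence, the pairs $(Y[J^l],Y[J])$ and $(Y[J_r^l],Y[J_r])$ are isomorphic. This contradicts the choice of $J_r$. $\square$

Let $\Delta_d$ be the $d$-skeleton of the full simplex on $V$.

**Lemma 2.2.** *For each $d\ge5$ there is a retraction $\rho\colon\Delta_d\to Y$ which is Lipschitz for $\|\cdot\|_1$.*

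*Proof.* We begin with two observations.

(a) If a mapping from a complex into $Y$ is $L$-Lipschitz on each simplex, with $L\ge1$, then it is $2L$-Lipschitz. Indeed, points $x,y$ with disjoint supports have distance $2\ge\operatorname{diam}Y$. Otherwise, the point $z=(x\wedge y)/\|x\wedge y\|_1$ lies in the smallest simplices containing $x$ and $y$. Its distance from each of them is at most $\|x-y\|_1$.

(b) Given $i,m',L$, there is $L'$ with the following property. Every null-homotopic $L$-Lipschitz mapping from the boundary of an $i$-simplex into a complex $Y'$ with at most $m'$ vertices has an $L'$-Lipschitz extension into $Y'$.

To see this we may fix $Y'$, since there are finitely many isomorphism types. It is a Lipschitz retract of a Euclidean neighbourhood. Approximating a continuous extension and retracting gives a Lipschitz extension of any one such mapping $f$. If another such mapping $f'$ is uniformly close to $f$, extend $f'-f$ coordinatewise, preserving its Lipschitz and uniform bounds. Add this to the extension of $f$ and retract. This bounds the extension constants near $f$, and the Arzelà–Ascoli theorem gives a common bound.

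We now define $\rho$ on $Y\cup\Delta_i$ by induction, as the identity on $Y$. We require constants $L_i,m_i$ such that each simplex of dimension at most $i$ is mapped $L_i$-Lipschitz into a subcomplex with at most $m_i$ vertices. This is trivial for $i=0$.

Consider an $(i+1)$-simplex not contained in $Y$. On its boundary, $\rho$ is $2L_i$-Lipschitz by (a), and its image lies in a subcomplex with at most $(i+2)m_i$ vertices. Lemma 2.1(iii) and (b) give an extension with bounds independent of the simplex. After $d$ steps, (a) completes the proof. $\square$

The next lemma replaces $\sigma$ by a permutation of finitely many coordinates. A permutation of $A$ and the induced isometry of $\ell_\infty(A)$ are denoted by the same letter.

**Lemma 2.3.** *There are a countable set $A$, a permutation $\pi$ of $A$ which moves finitely many points and satisfies $\pi^{pq}=I$, a family $\mathcal C$ of convex subsets of $Q(A)$, and a Lipschitz mapping $r\colon\ell_\infty(A)\to\bigcup\mathcal C$ such that:*

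(i) *$\pi$ permutes $\mathcal C$, and $|\pi x-x|\ge1/12$ for $x\in\bigcup\mathcal C$;*

(ii) *each of $\pi^p$ and $\pi^q$ fixes a point of $\bigcup\mathcal C$;*

(iii) *if $C\in\mathcal C$ and $\operatorname{dist}(u,C)<1/72$, then $r(u)\in C$.*

*Proof.* Let $o(v)$ be the $\sigma$-orbit of $v\in V$, and choose a representative of each orbit. If $v=\sigma^jv_*$, where $v_*$ represents an orbit of size $d$, give $v$ the label
$$c(v)=(\operatorname{rank}v,\ d,\ j\bmod d).$$
Here $d\in\{p,q,pq\}$. Let $A$ be the disjoint union of the finite set of labels and the set of orbits. Let $\pi$ increase the last entry of each label by one and fix every orbit.

Define a linear mapping $\iota\colon\ell_1(V)\to\ell_1(A)$ by sending the unit vector at $v$ to the average of the unit vectors at $c(v)$ and $o(v)$. Then $\iota\sigma=\pi\iota$. Let $\mathcal C$ consist of the images of the simplices of $Y$. Property (ii) follows from Lemma 2.1(i).

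Each $y\in Y$ has a coordinate $y_v\ge1/6$. The vector $\iota y$ is at least $1/12$ at $c(v)$. It vanishes at $\pi c(v)$, which is a different label of the same rank. This proves (i).

Define the $2$-Lipschitz mapping $m\colon\ell_\infty(A)\to\ell_\infty(V)$ by $m(u)_v=2\min(u_{c(v)},u_{o(v)})$. We claim that $m(\iota y)=y$ for $y\in Y$. Both $c(v)$ and $o(v)$ determine the rank of $v$, so the equality holds on the support of $y$. Suppose that $c(v)=c(v')$ and $o(v)=o(v'')$ with $v',v''$ in that support. Then $v'$ and $v''$ have equal rank, so $v'=v''$. Since a vertex is determined by its label and its orbit, $v=v'$. This proves the claim.

Let $v_0$ be a vertex of $Y$, regarded as a unit vector, and put
$$w(u)=\theta_{1/36}(m(u)),\qquad \widetilde w(u)=\frac{w(u)+(\frac12-\|w(u)\|_1)^+v_0}{\max(\frac12,\|w(u)\|_1)}.$$
By Lemma 1.3, $\widetilde w$ is a Lipschitz mapping into $(\Delta_{35},\|\cdot\|_1)$. Set $r=\iota\rho\widetilde w$, with $\rho$ from Lemma 2.2.

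Let $y\in Y$ and $|u-\iota y|\le1/72$. Then $|m(u)-y|\le1/36$, and so $\lambda(m(u))\le1/36$. Hence $w(u)$ vanishes off the support of $y$, and $w(u)_v\ge y_v-1/12$ on that support. It follows that $\|w(u)\|_1\ge1/2$. Thus $\widetilde w(u)$ belongs to the smallest simplex containing $y$, on which $\rho$ is the identity. This proves (iii). $\square$

We next construct the clock. By Lemma 1.1 there are a Lipschitz mapping $\varphi\colon Q(\mathbb N)\to Q(\mathbb N)$ and $\delta_0\in(0,1]$ such that $|\varphi(z)-z|\ge\delta_0$ for all $z$.

**Lemma 2.4.** *There are $c>0$ and Lipschitz functions $\chi_1,\dots,\chi_N\colon Q(\mathbb N)\to[-1,1]$ with the following property. For each solution of $z'=\varphi(z)-z$ in $Q(\mathbb N)$, there are $j$ and $0\le t_1<t_2<t_3\le2$ such that $\chi_j(z(t))$ is nonnegative on $[t_1,t_2]$ and nonpositive on $[t_2,t_3]$. Moreover, its absolute value has integral at least $c$ over each of these intervals.*

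*Proof.* Put $L_0=1+\operatorname{Lip}\varphi$. Every solution satisfies
$$\|z\|_1\le1,\qquad |z'|\le1,\qquad\|z'\|_1\le2,\qquad |z'(t)-z'(s)|\le L_0|t-s|.$$
Choose a coordinate $k$ with $|z_k'(0)|\ge\delta_0$. During the time interval $[0,\delta_0/(2L_0)]$, this coordinate moves monotonically through an interval of length at least $2\beta$, where $\beta=\delta_0^2/(8L_0)$. In particular, it sweeps an interval of length $\beta$ contained in $[\beta,1]$.

Choose $N$ so large that every interval of length $\beta$ in $[0,1]$ contains more than $1/\beta$ of the intervals $I_j=((j-1)/N,j/N)$. At most $1/\beta$ coordinates of $z(0)$ lie in $[\beta,1]$. So some $I_j$ is swept by $z_k$ and contains no coordinate of $z(0)$.

For each $j$, fix a smooth function $h_j\ge0$ with compact support in $I_j$ and maximum $1$. Let $C\ge1$ bound all $|h_j''|$, so that $|h_j'(s)|\le Cs$ for $s\ge0$. Then $H_j(z)=\sum_ih_j(z_i)$ is Lipschitz on $Q(\mathbb N)$.

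For the index $j$ found above, put $\ell(t)=H_j(z(t))$. We have $\ell(0)=0$, and $\ell(t)\ge1$ for some $t\le1$. The sum defining $\ell$ is locally finite in $t$, and $\ell'=\sum_ih_j'(z_i)z_i'$. Hence $|\ell'|\le C$, and $\ell'$ is $C'$-Lipschitz with $C'=C(2+L_0)$.

By the mean value theorem, $\ell'\ge1$ at some point of $[0,1]$. Therefore $\ell'\ge1/2$ on a subinterval of $[0,2]$ of length $1/(2C')$. Choose $\omega$ so large that $\omega/(4C')$ is at least two periods of the sine function, and put $\chi_j=\sin(\omega H_j)$. On this subinterval, $\omega\ell$ increases through a complete positive half-wave followed by a complete negative half-wave. Each contributes at least $c=2/(\omega C)$ to the integral. $\square$

Let $\Gamma$ be the disjoint union of $\mathbb N$ and $2N$ copies of $A$. Write elements of $\ell_\infty(\Gamma)$ in blocks as $u=(z,x_1,y_1,\dots,x_N,y_N)$, and put
$$Z=Q(\mathbb N)\times Q(A)^{2N}.$$
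Extend $\pi$ to $\Gamma$ by letting it act on each copy of $A$ and fix $\mathbb N$. Apply $\theta_\eta$ block by block. Define
$$f(u)=\min_{1\le j\le N}\ \inf_{C\in\mathcal C}\ \max\{\operatorname{dist}(x_j,C),\operatorname{dist}(y_j,C)\},\qquad\varepsilon=\tfrac1{100}.$$
The function $f$ is $1$-Lipschitz, and both $f$ and $Z$ are $\pi$-invariant. By Lemma 2.3(i),
$$f(u)\le\varepsilon\quad\Longrightarrow\quad|\pi u-u|\ge\tfrac1{12}-2\varepsilon\ge\tfrac1{16}.\tag{2.2}$$

**Lemma 2.5.** *There are $\eta\in(0,\varepsilon/4]$, $\tau>0$ and a Lipschitz mapping $\Phi\colon\ell_\infty(\Gamma)\to Z$, whose values have at most $(2N+1)/\eta$ nonzero coordinates, such that:*

(i) *if $\operatorname{dist}(u,Z)\le2\eta$ and $|f(u)-\varepsilon|\le\eta$, then for $0\le h\le1$,*
$$f\big(u+h(\Phi(u)-u)\big)\le f(u)-h\eta;$$

(ii) *every solution of $u'=\Phi(u)-u$ with $\operatorname{dist}(u(0),Z)\le\eta$ satisfies $f(u(t))\le\varepsilon$ for some $t\in[0,\tau]$.*

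*Proof.* Choose $k\ge1$ with $e^{-kc}\le\varepsilon/2$, and put $\tau=4k$. For $0\le\kappa\le1/2$, let $W_\kappa$ be the vector field on $\ell_\infty(\Gamma)$ given by
$$
\begin{aligned}
z'&=\tfrac1{2k}\big(\varphi(\bar z)-z\big),\\
x_j'&=\kappa\big(r(x_j)-x_j\big)+\tfrac12\chi_j(\bar z)^-\big(r(y_j)-x_j\big),\\
y_j'&=\kappa\big(r(y_j)-y_j\big)+\tfrac12\chi_j(\bar z)^+\big(r(x_j)-y_j\big),
\end{aligned}\tag{2.3}
$$
where $\bar z=\theta_0(z)$. By convexity, $u+W_\kappa(u)\in Z$ for $u\in Z$. On the $1$-neighbourhood of $Z$, these fields have a common Lipschitz constant $C_0$, and $|W_\kappa-W_0|\le2\kappa$.

Suppose that $x_j$ and $y_j$ are both at distance less than $1/72$ from some $C\in\mathcal C$. Then $r(x_j),r(y_j)\in C$ by Lemma 2.3(iii). Since $\operatorname{dist}(\cdot,C)$ is convex, a step of length $h\le1$ along (2.3) multiplies both distances by at most $1-\kappa h$. Consequently
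$$f(u+hW_\kappa(u))\le(1-\kappa h)f(u)\qquad\text{if } f(u)<\tfrac1{72},\ \ 0\le h\le1.\tag{2.4}$$

Now let $v$ solve $v'=W_0(v)$ in $Z$. Its first block is a solution from Lemma 2.4, slowed by the factor $2k$. Let $j$ and $t_1<t_2<t_3\le\tau$ be the corresponding index and rescaled times. Choose $C\in\mathcal C$ containing $r(x_j(t_1))$.

On $[t_1,t_2]$, the block $x_j$ is constant and $y_j$ relaxes towards $r(x_j)$. Hence
$$|y_j(t_2)-r(x_j(t_1))|\le e^{-kc}.$$
In particular $r(y_j(t_2))\in C$, by Lemma 2.3(iii). On $[t_2,t_3]$, the block $y_j$ is constant and $x_j$ relaxes towards $r(y_j)$. Hence
$$|x_j(t_3)-r(y_j(t_2))|\le e^{-kc}.$$
Both blocks are now within $e^{-kc}$ of $C$, so
$$f(v(t_3))\le\varepsilon/2.\tag{2.5}$$

Put $C_1=7+6C_0$. Choose first $\kappa\in(0,1/2]$ and then $\eta\in(0,\varepsilon/4]$ so that
$$2\kappa\tau e^{C_0\tau}\le\frac\varepsilon4,\qquad(3+\tau C_1)\eta\, e^{C_0\tau}\le\frac\varepsilon4,\qquad(C_1+1)\eta\le\frac{\kappa\varepsilon}2.$$
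With $\bar u=\theta_0(u)$, define
$$\Phi(u)=\theta_\eta\big(\bar u+W_\kappa(\bar u)\big).$$
By Lemma 1.3, $\Phi$ is Lipschitz, takes values in $Z$, and has the stated bound on supports. The same lemma gives $|\bar u-u|\le3\operatorname{dist}(u,Z)$. Therefore
$$|\Phi(u)-u-W_\kappa(u)|\le C_1\eta\qquad\text{if }\operatorname{dist}(u,Z)\le2\eta.\tag{2.6}$$

Under the assumptions of (i) we have $\varepsilon/2\le f(u)<1/72$. So (2.4) and (2.6) show that the step decreases $f$ by at least $h(\kappa\varepsilon/2-C_1\eta)\ge h\eta$.

For (ii), the solution stays within $\eta$ of $Z$, because $Z$ is convex and $\Phi$ takes values in $Z$. Thus $|u'-W_0(u)|\le2\kappa+C_1\eta$. Let $v'=W_0(v)$ with $v(0)=\theta_0(u(0))$. Gronwall's inequality gives
$$|u(t)-v(t)|\le\big(3\eta+\tau(2\kappa+C_1\eta)\big)e^{C_0\tau}\le\varepsilon/2\qquad(0\le t\le\tau).$$
Together with (2.5), this proves (ii). $\square$

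The last lemma converts a flow into a homeomorphism.

**Lemma 2.6.** *Let $X\colon E\to E$ be a Lipschitz vector field with flow $\Psi_t$. Let $f_1\le f_0$ be Lipschitz functions on $E$ with bounded sublevel sets $D_i=\{f_i\le0\}$. Suppose that, for some $b,\tau>0$,*
$$\limsup_{h\downarrow0}\frac{f_i(\Psi_hx)-f_i(x)}h\le-b\quad\text{whenever }|f_i(x)|\le b\qquad(i=0,1),\tag{2.7}$$
*and that $\Psi_\tau(D_1)\subset D_0$. Then there is a bi-Lipschitz bijection $H\colon D_1\to D_0$ taking $\{f_1=0\}$ onto $\{f_0=0\}$. Its constants are bounded in terms of $b$, $\tau$, $\sup_{D_1}\|X\|$ and the Lipschitz constants of $X,f_0,f_1$.*

*Proof.* Condition (2.7) implies
$$f_i(\Psi_hx)\le-b\min(h,1)\qquad(x\in D_i,\ h\ge0).\tag{2.8}$$
For $x\in D_1$ put $t_i(x)=\inf\{t\in\mathbb R:\Psi_tx\in D_i\}$, which may be $-\infty$. Then $\Psi_tx\in D_i$ exactly when $t\ge t_i(x)$, and $f_i(x)=0$ exactly when $t_i(x)=0$. Also $t_1\le0$ and $t_1\le t_0\le t_1+\tau$.

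The functions $s_i=\max(t_i,-2\tau)$ are Lipschitz on $D_1$. Indeed, for $|t|\le2\tau+1$ the functions $f_i\circ\Psi_t$ have a common Lipschitz constant $C$. If $h=C\|x-x'\|/b\le1$, then (2.8) gives $f_i(\Psi_{s_i(x)+h}x')\le0$. Hence $s_i(x')\le s_i(x)+h$. Pairs at a greater distance are covered by the boundedness of $s_i$.

Put $d=s_0-s_1\in[0,\tau]$ and $w=s_1+2\tau\in[0,2\tau]$. Define
$$H(x)=\Psi_{wd/(2\tau)}\,x\quad(x\in D_1),\qquad G(x)=\Psi_{-wd/(2\tau-d)}\,x\quad(x\in D_0),$$
with $w$ and $d$ evaluated at $x$. Both mappings are Lipschitz, with bounds of the stated kind.

Points with $w=0$ belong to $D_0$ and are fixed by both mappings. On the part of a trajectory where $w>0$, the function $d$ is constant and $w$ decreases at unit speed. There $D_1$ corresponds to $w\le2\tau$, and $D_0$ corresponds to $w\le2\tau-d$. The mapping $H$ multiplies $w$ by $(2\tau-d)/(2\tau)$, and $G$ divides $w$ by this number. So $H$ and $G$ are mutually inverse and match the two zero sets. $\square$

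**Theorem 2.1.** *Let $p$ and $q$ be distinct primes. There is a constant $L_1$, depending only on $p$ and $q$, with the following property. For every infinite-dimensional real Banach space $E$, there are a linear mapping $g\colon E\to E$, a set $D\subset E$ and a bijection $h\colon B_E\to D$ such that:*

(i) *$g^{pq}=I$, the operator $I-g$ has finite rank, and $\|g^j\|\le L_1$ for all $j$;*

(ii) *$h$ and $h^{-1}$ are $L_1$-Lipschitz, and $g$ maps each of $D$ and $h(S_E)$ onto itself;*

(iii) *$\|x-gx\|\ge1/64$ for all $x\in D$;*

(iv) *each of $g^p$ and $g^q$ has a fixed point in $D$.*

*Proof.* Index the system of Lemma 1.2 by $\Gamma$. Define $P\colon E\to\ell_\infty(\Gamma)$ and $J\colon\ell_1(\Gamma)\to E$ by
$$Px=(e_\gamma^*(x))_{\gamma},\qquad Ju=\sum_\gamma u_\gamma e_\gamma.$$
Then $\|P\|\le4$, $\|J\|\le1$ and $PJu=u$. Since $\pi$ moves only finitely many coordinates, we may put
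$$g=I+J(\pi-I)P.$$
We have $Pg=\pi P$, $gJ=J\pi$ and $g^j=I+J(\pi^j-I)P$. This proves (i).

The norm $\|x\|_g=\max_j\|g^jx\|$ is $g$-invariant and equivalent to the given norm, with constants independent of $E$. It satisfies $\|Ju\|_g\le2N+1$ for $u\in Z$. With $\eta,\tau,\Phi$ from Lemma 2.5, define
$$
\begin{aligned}
f_1(x)&=\max\{\operatorname{dist}(Px,Z)-\eta,\ \|x\|_g-(2N+2)\},\\
f_0(x)&=\max\{f_1(x),\ f(Px)-\varepsilon\}.
\end{aligned}
$$
Both functions are Lipschitz and $g$-invariant. Let $D_i=\{f_i\le0\}$.

The function $f_1$ is convex and $f_1(0)<0$. Thus $D_1$ is a convex body with boundary $\{f_1=0\}$. It lies between two balls centred at $0$ whose radii are independent of $E$.

Consider the vector field
$$X(x)=J\Phi(Px)-x.$$
The difference of two values of $\Phi$ has at most $2(2N+1)/\eta$ nonzero coordinates. Hence $X$ is Lipschitz, with a constant independent of $E$. Along its flow, $u=Px$ satisfies $u'=\Phi(u)-u$.

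We verify (2.7) with $b=\eta/2$. Suppose that $|f_i(x)|\le b$. Only the terms attaining the maximum in the definition of $f_i(x)$ need to be considered.

- If the distance term attains the maximum, then $\operatorname{dist}(u,Z)\ge\eta/2$. By convexity, its upper right derivative is at most $-\operatorname{dist}(u,Z)\le-b$.
- If the norm term attains the maximum, its upper right derivative is at most $2N+1-\|x\|_g\le-1+b\le-b$.
- If $i=0$ and $f(Px)-\varepsilon$ attains the maximum, then $|f(u)-\varepsilon|\le\eta$ and $\operatorname{dist}(u,Z)\le2\eta$. Lemma 2.5(i) bounds its upper right derivative by $-\eta$.

So (2.7) holds, and both $D_i$ are forward invariant. By Lemma 2.5(ii), every trajectory starting in $D_1$ enters $D_0$ by time $\tau$. Lemma 2.6 gives a bi-Lipschitz bijection $H\colon D_1\to D_0$, with constants independent of $E$.

Put $D=D_0$, and let $h$ be the radial mapping $B_E\to D_1$ followed by $H$. Then $h(S_E)=\{f_0=0\}$, which proves (ii). For $x\in D$, (2.2) gives
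$$4\|gx-x\|\ge|\pi Px-Px|\ge1/16,$$
which is (iii).

Finally, let $a\in\bigcup\mathcal C$ be fixed by $\pi^p$. Then $J(0,a,\dots,a)$ belongs to $D$ and is fixed by $g^p$. The same argument applies to $q$. $\square$

We can now prove the main theorem.

**Theorem 2.2.** *Let $n\ge2$ be an integer which is not a prime power. There are $L,\delta>0$, depending only on $n$, such that every infinite-dimensional real Banach space $E$ admits a uniformly $L$-Lipschitzian mapping $T\colon E\to E$ with*
$$T^n=I,\qquad T(B_E)=B_E,\qquad T(S_E)=S_E,$$
*and*
$$\|x-Tx\|\ge\delta\max(1,\|x\|)\qquad(x\in E).$$
*In particular, $\gamma_n(E)\le L$.*

*Proof.* Choose distinct primes $p,q$ dividing $n$, and apply Theorem 2.1. On $B_E$ put $T=h^{-1}gh$. Then $T^n=I$, and $T$ preserves $S_E$. Every iterate $T^j=h^{-1}g^jh$ is $L_1^3$-Lipschitz. Moreover,
$$\|x-Tx\|\ge L_1^{-1}\|hx-ghx\|\ge(64L_1)^{-1}=:\delta.$$

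For $\|x\|\ge1$ put $Tx=\|x\|\,T(x/\|x\|)$. This preserves periodicity and gives $\|x-Tx\|\ge\delta\|x\|$ there. The positively homogeneous extension of an $L_1^3$-Lipschitz self-mapping of $S_E$ is $(2L_1^3+1)$-Lipschitz. Splitting a segment at the points where it enters and leaves $B_E$, we see that every iterate is $(2L_1^3+1)$-Lipschitz on $E$. $\square$

**Corollary 2.1.** *Let $K$ be a bounded closed convex subset of $E$ with nonempty interior. The following are equivalent:*

(i) *$\dim E<\infty$;*

(ii) *every Lipschitz mapping $T\colon K\to K$ with $T^6=I$ has a fixed point;*

(iii) *every such mapping satisfies $\inf_{x\in K}\|x-Tx\|=0$.*

*Proof.* Brouwer's theorem gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. If $\dim E=\infty$, conjugate the mapping of Theorem 2.2 by a bi-Lipschitz bijection $K\to B_E$. This contradicts (iii). $\square$

The restriction on the period cannot be removed from the linear model in Theorem 2.1. This is a consequence of a classical Borsuk–Ulam argument, which we include for completeness.

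**Theorem 2.3.** *Let $n$ be a power of a prime $p$. Let $g$ be a bounded linear operator on $E$ such that $g^n=I$ and $I-g$ has finite rank. Then every nonempty contractible $g$-invariant subset of $E$ contains a fixed point of $g$.*

*Proof.* Suppose that $D$ is such a set and contains no fixed point. The space $W=(I-g)E$ is a finite-dimensional representation of $\mathbb Z/n$ with no nonzero fixed vector. The mapping $I-g\colon D\to W\setminus\{0\}$ is equivariant.

Let $\xi$ be the standard complex character of $\mathbb Z/n$. For each $m$, the unit sphere $S(m\xi)$ is a free $\mathbb Z/n$-complex. Since $D$ is contractible, an equivariant mapping $S(m\xi)\to D$ can be constructed cell by cell. Therefore the $K$-theoretic Euler class of $W\otimes\mathbb C$ vanishes in
$$K_{\mathbb Z/n}(S(m\xi))=\mathbb Z[\xi]\big/\big(\xi^n-1,\ (1-\xi)^m\big);$$
see [2, §2.7]. This class is $\prod_j(1-\xi^{k_j})$, where no $k_j$ is divisible by $n$.

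Substitute a primitive $n$-th root of unity $\zeta$ for $\xi$. We obtain a nonzero element of $\mathbb Z[\zeta]$ divisible by every power of $1-\zeta$. This is impossible, because $1-\zeta$ has norm $p$. $\square$

**Remark 2.1.** The mapping $-R$ obtained from the retraction of Benyamini and Sternfeld [4] is periodic only on its range $S_E$, which is not convex. Theorem 2.2 gives a mapping which is periodic on the entire ball, in the same generality. It also provides, for these periods, Lipschitz counterparts of Klee's homeomorphisms [11] in all infinite-dimensional Banach spaces.

**Remark 2.2.** An $n$-periodic mapping is $(a,n)$-rotative for every $a\ge0$, that is, $\|x-T^nx\|\le a\|x-Tx\|$. So for $n$ not a prime power, Theorem 2.2 also bounds the thresholds for rotative mappings discussed in [8, 10], in every infinite-dimensional space.

**Example 2.1.** Let $\dim E=\infty$, and take the mapping $T\colon B_E\to B_E$ constructed above for $n=6$. Put $T_1=T^3$ and $T_2=T^2$. These are commuting, uniformly equi-continuous homeomorphisms with $T_1^2=T_2^3=I$. Each has a fixed point by Theorem 2.1(iv). However,
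$$\delta\le\|Tx-x\|=\|T^4T_1x-T^4T_2x\|\le L\big(\|T_1x-x\|+\|T_2x-x\|\big)$$
for all $x\in B_E$. Thus no sequence is an approximate fixed point sequence for both mappings. For finite families as in [20], even commutativity, periodicity and Lipschitz continuity together do not produce a common fixed point from individual ones. This holds in every infinite-dimensional space, including the uniformly convex ones.

## 3. Conclusion

When $n\ge2$ is not a prime power, the unit ball of every infinite-dimensional Banach space admits a Lipschitz $n$-periodic homeomorphism without approximate fixed points, with constants depending only on $n$. In particular, the fixed point property of the ball for Lipschitz mappings of period six characterizes finite dimension. We have not tried to optimize the constants. We do not decide whether prime power periods, and involutions in particular, occur in every infinite-dimensional space. By Theorem 2.3, such examples could not be conjugate to restrictions of periodic linear finite-rank perturbations of the identity.
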